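\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\G{\mathcal{G}}
\def\N{\mathcal{N}}
\def\e{\varepsilon}
\def\u{\mathbf{u}}
\def\w{\mathbf{w}}
\def\M{\mathbf{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The cost of hierarchical exact controllability\\ beyond the Hardy constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stackelberg--Nash exact controllability of the linear heat equation with potential $\mu/(|x|^2+\e^2)$ as $\e\to0$, for $\mu$ larger than the Hardy constant. The two followers share a target and an observation region, which meets the region of the leader. Let $d$ be the distance from the pole to the union of the three control regions. If $d$ is smaller than the distance from the pole to the boundary, the total cost of the three controls is $\exp((\kappa d+o(1))/\e)$, where $-\kappa^2$ is the ground state energy of $-\Delta-\mu/(1+|x|^2)$ in $\R^N$. It is of order exactly $1/\e$ if one of the regions contains the pole. The leader's own cost can be much smaller: it stays bounded if the region of a follower contains the pole. Our main lower bound shows that this condition cannot be dropped. Suppose that the followers act on Lipschitz regions with piecewise algebraic boundaries, separated from the pole, the boundary and the observation region, and that one of them comes closer to the pole than the boundary does. Then the leader's cost is itself $\exp((\kappa d+o(1))/\e)$, and it is at least $c/\e$ even if the leader acts on the whole domain.
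\end{abstract}

\section{Introduction}

When several agents act on one system with different aims, it is natural to rank them. In the Stackelberg--Nash strategy \cite{St,Na}, a leader announces a control and the followers answer with a Nash equilibrium of their own costs. The leader wants to reach a prescribed state, and has to anticipate this answer.

Hierarchical control of PDEs goes back to J.~L.~Lions \cite{Li}. Approximate controllability with Nash followers was studied by D\'iaz and Lions \cite{DL}. Exact controllability to trajectories of parabolic equations was obtained by Araruna, Fern\'andez-Cara and Santos \cite{AFS}, and in further geometries in \cite{AFGS}.

For the heat equation with the Hardy potential $\mu/|x|^2$, the value $\mu^*(N)=(N-2)^2/4$ separates well-posedness from instantaneous blow-up of positive solutions \cite{BG,VaZ}. For $\mu\le\mu^*(N)$, null controllability is due to Vancostenoble and Zuazua \cite{VZ} and, from any open set, to Ervedoza \cite{Er}; see \cite{LWZ} for measurable sets. In the same range, Lin and You \cite{LY} proved Stackelberg--Nash exact controllability. For $\mu>\mu^*(N)$, Ervedoza \cite{Er} introduced the potentials $\mu/(|x|^2+\e^2)$ and proved that a control supported away from the pole cannot stabilize the equations uniformly in $\e$. As far as we know, the rate of divergence has not been identified, even for one control, and the hierarchical problem has not been studied in this range. The general estimate for bounded potentials \cite{FZ} bounds the cost of one control only by $\exp(C/\e^2)$. In this paper we ask how far the linear theorem of \cite{LY} extends beyond $\mu^*(N)$.

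Let $N\ge3$ and $\mu>\mu^*(N)$. Let $\Omega\subset\R^N$ be a bounded domain with smooth boundary $\Gamma$ and $0\in\Omega$. For $T>0$ put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Let $\O,\O_1,\O_2,\O_d$ be open subsets of $\Omega$ with
\[
\O\cap\O_d\neq\emptyset .
\]
For $0<\e\le1$ we consider
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y-\dfrac{\mu}{|x|^2+\e^2}\,y=f1_{\O}+v^11_{\O_1}+v^21_{\O_2},&(x,t)\in Q,\\
y=0,&(x,t)\in\Sigma,\\
y(x,0)=y_0(x),&x\in\Omega,
\end{cases}
\end{equation}
with $y_0\in L^2(\Omega)$ and square integrable controls. The follower $v^i$ minimizes
\[
J_i(f;v^1,v^2)=\frac12\iint_{\O_d\times(0,T)}|y-y_d|^2\,dxdt+\frac{\alpha_i}2\iint_{\O_i\times(0,T)}|v^i|^2\,dxdt .
\]
This is the first of the two configurations in \cite{LY}, except that $\alpha_1,\alpha_2>0$ are arbitrary. Every leader $f$ has a unique Nash equilibrium $(\bar v^1,\bar v^2)$, see Proposition \ref{nash}.

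Let $\bar y$ be an uncontrolled trajectory of \eqref{state}, and write $z=y-\bar y$, $z_0=z(0)$ and $z_d=y_d-\bar y$. We call $f$ \emph{admissible} if the state produced by $(f,\bar v^1,\bar v^2)$ satisfies $z(T)=0$. Taking $z_d=0$, we define the \emph{leader's cost} and the \emph{total cost}
\[
K_\e=\sup_{\|z_0\|_{L^2}\le1}\ \inf_{f}\|f\|_{L^2},\qquad
E_\e=\sup_{\|z_0\|_{L^2}\le1}\ \inf_{f}\Big(\|f\|_{L^2}^2+\sum_{i=1}^2\alpha_i\|\bar v^i\|_{L^2}^2\Big)^{1/2},
\]
where $f$ runs over the admissible leaders. They will be described in terms of
\begin{gather*}
\G=\O_1\cup\O_2,\qquad d_\O=\dist(0,\O),\qquad d_\G=\dist(0,\G),\qquad d=\min\{d_\O,d_\G\},\\
R=\dist(0,\Gamma),\qquad -\kappa^2=\inf\operatorname{spec}\Big(-\Delta-\frac{\mu}{1+|x|^2}\Big)\ \text{ in }L^2(\R^N).
\end{gather*}
The optimality of Hardy's constant and a dilation give $\kappa>0$. The lower bound for $K_\e$ uses the following hypothesis.
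\begin{enumerate}
\item[(H)] $\overline\G\subset\Omega\setminus(\{0\}\cup\overline{\O}_d)$ and $d_\G<R$. The sets $\O_1,\O_2$ have Lipschitz boundaries, contained in the zero set of a polynomial $p\not\equiv0$.
\end{enumerate}
Balls, spherical shells and convex polyhedra have such boundaries. Our results are the following.
\begin{enumerate}[(1)]
\item \emph{A follower at the pole.} If $0\in\G$, the linear controllability theorem of \cite{LY} holds in this configuration for every $\mu>\mu^*(N)$, with a bound on the leader that is uniform in $\e$ (Theorem \ref{upper}). In particular $\sup_\e K_\e<\infty$, however far the leader is from the pole.
\item \emph{The total cost.} If $d<R$, then $\e\log E_\e\to\kappa d$. If $0\in\O\cup\G$, then $c/\e\le E_\e\le C/\e$ for small $\e$ (Theorem \ref{total}). The exponent does not depend on $T$ or on the $\alpha_i$. With the followers removed, this gives the exact exponential rate for null control of Ervedoza's regularized problem.
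\item \emph{The leader's cost.} Under (H),
\[
\lim_{\e\to0}\e\log K_\e=\kappa d .
\]
If in addition $0\in\O$, then $c/\e\le K_\e\le C/\e$ for small $\e$ (Theorem \ref{leader}). Thus under (H) a leader acting on all of $\Omega$ has unbounded cost, whereas in (1) a leader acting on a small distant ball has bounded cost.
\end{enumerate}

There are two main difficulties. First, the Carleman estimate of \cite{Er,LY} rests on Hardy's inequality, which is no longer available. We replace it by an estimate that is uniform in $\e$. Second, testing the equation with the ground state, as in \cite{Er}, only shows that \emph{some} player pays a high price. To prove (3) we must show that the leader cannot pass this price on to the followers. Their reply involves up to $O(\log(1/\e))$ unstable modes, whose effects could cancel. We construct a test function that isolates the ground state among them.

Section 2 contains the Carleman estimate and the analysis of the unstable modes. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

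We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\Omega)$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. We put $\omega^t=\omega\times(0,t)$ and $B_r=B(0,r)$. Positive constants $c,C$ may change from line to line and never depend on $\e$. Finally $\ell=\log(1/\e)$, and $\Xi$ denotes any quantity of the form $\exp(C\ell^{5/2})$.

\section{Preliminaries}

Let $V=\mu/(|x|^2+\e^2)$ and $A=-\Delta-V$, with domain $H^2(\Omega)\cap H^1_0(\Omega)$. All equations below carry the Dirichlet condition. Since $V$ is bounded for each $\e$, the usual well-posedness and regularity results apply. Let $-\Lambda_1<-\Lambda_2\le\cdots$ be the eigenvalues of $A$, with orthonormal eigenfunctions $\varphi_k$ and $\varphi_1>0$. We put $\nu_k=\sqrt{\Lambda_k}$ when $\Lambda_k>0$. The functions
\[
e_k(x,t)=e^{-\Lambda_kt}\varphi_k(x)
\]
solve $-\partial_te_k+Ae_k=0$.

We shall use two elementary facts. For Lipschitz $F$,
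\begin{equation}\label{ims}
(Au,F^2u)=\int_\Omega|\nabla(Fu)|^2-(|\nabla F|^2+VF^2)u^2\,dx .
\end{equation}
Also, solving forward on the nonnegative spectrum of $A$ and backward on the negative spectrum,
\begin{equation}\label{dich}
\sup_{0\le t\le t_1}\|u(t)\|\le\|u(0)\|+\|u(t_1)\|+2\int_0^{t_1}\|u_t+Au\|\,dt .
\end{equation}

\begin{lem}\label{spec}
We have $\e^2\Lambda_1\le\kappa^2$, $\e^2\Lambda_1\to\kappa^2$, and $\e^2\Lambda_2\le\kappa_2^2$ for some $\kappa_2\in[0,\kappa)$. For small $\e$, at most $C\ell$ of the $\Lambda_k$ are positive. Given $r<R$, for small $\e$,
\begin{equation}\label{point}
\varphi_1(x)\ge c\,\e^{N-1}e^{-\nu_1|x|},\qquad \e\le|x|\le r .
\end{equation}
\end{lem}

\begin{proof}
After a dilation, $\e^2A$ is the Dirichlet operator $-\Delta-\mu/(1+|x|^2)$ on $\Omega/\e$. On $\R^N$ this operator has essential spectrum $[0,\infty)$, and $-\kappa^2$ is a simple eigenvalue with a positive eigenfunction. The first assertions follow from the min-max principle. By the Cwikel--Lieb--Rozenblum bound \cite[Theorem XIII.12]{RS}, the number of negative eigenvalues is at most $C\int_\Omega V^{N/2}\le C\ell$.

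The functions $\e^{N/2}\varphi_1(\e\,\cdot)$ converge to the ground state on $\R^N$. The convergence holds in $L^2$ by the spectral gap, and locally uniformly by elliptic regularity. Hence $\varphi_1\ge1$ on $|x|=\e$ for small $\e$. In $\e<|x|<R$, the function $\varphi_1$ is a supersolution of $-\Delta+\Lambda_1$, and
\[
(\e/|x|)^{N-1}e^{-\nu_1|x|}-(\e/R)^{N-1}e^{-\nu_1R}
\]
is a subsolution. The maximum principle gives \eqref{point}.
\end{proof}

\subsection{A Carleman estimate that is uniform in $\e$}

The next lemma takes the place of Hardy's inequality.

\begin{lem}\label{key}
If $u\in H^2(\R^N)$ is supported in $\overline B_r$, then $\|u\|\le(2+2\mu)r^2\|Au\|$, for all $r,\e>0$.
\end{lem}

\begin{proof}
By scaling we may take $r=1$. By density and orthogonality we may take $u$ smooth and of the form $|x|^{-(N-2)/2}w(\log|x|)Y(x/|x|)$, where $Y$ is a normalized spherical harmonic of degree $j$. Then $w(\varsigma)=0$ for $\varsigma>0$, and $w,w'$ decay exponentially at $-\infty$. Put
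\[
k_j=j+\frac{N-2}2,\qquad q=\frac{\mu e^{2\varsigma}}{e^{2\varsigma}+\e^2},\qquad g=-w''+(k_j^2-q)w .
\]
Then $\|u\|^2=\int e^{2\varsigma}w^2$, $\|Au\|^2=\int e^{-2\varsigma}g^2$ and $(Au,u)=\int gw$. Since $\int e^{2\varsigma}w^2=-\int e^{2\varsigma}ww'$, we also have
\[
\|u\|^2\le\int e^{2\varsigma}w'^2\le\int w'^2 .
\]
If $k_j^2\ge\mu$, this gives $(Au,u)\ge\|u\|^2$. If $\e^2\ge2\mu$, then $q\le e^{2\varsigma}/2$ and $(Au,u)\ge\|u\|^2/2$. In the remaining case we multiply by $(e^{2\varsigma}+\e^2)w'$ and integrate by parts:
\[
\int g\,(e^{2\varsigma}+\e^2)w'=\int e^{2\varsigma}\big(w'^2+(\mu-k_j^2)w^2\big)\ge\int e^{2\varsigma}w'^2 .
\]
The left side is at most $(1+2\mu)\|Au\|(\int e^{2\varsigma}w'^2)^{1/2}$, and the lemma follows.
\end{proof}

We call a spherical harmonic \emph{high} if $k_j^2\ge\mu$, and \emph{low} otherwise. The low harmonics span a finite-dimensional space. The proof shows that $(Au,u)\ge0$ if $u$ is supported in a ball centered at $0$ and contains only high harmonics.

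Put $\tau(t)=s\,t^{-3}(T-t)^{-3}$. We recall the Fursikov--Imanuvilov estimate.

\begin{lem}[see \cite{FI}, and \cite{IPY} for higher powers in the time weight]\label{FI}
Let $\omega_0\subset\subset\omega\subset\Omega$ be nonempty open sets. There is a smooth $\Psi$ with $\Psi>0$ in $\Omega$, $\Psi=0$ on $\Gamma$ and $\nabla\Psi\ne0$ in $\overline\Omega\setminus\omega_0$. For any such $\Psi$, fix $\lambda$ large and put $\beta=e^{2\lambda\max\Psi}-e^{\lambda\Psi}$. There is $C$ such that, for all large $s$ and all $u\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0)$,
\begin{equation}\label{fi}
\iint_Qe^{-2\tau\beta}(\tau^3u^2+\tau|\nabla u|^2)\le C\iint_Qe^{-2\tau\beta}|\pm u_t-\Delta u|^2+C\iint_{\omega^T}\tau^3e^{-2\tau\beta}u^2 .
\end{equation}
\end{lem}

\begin{pro}\label{carl}
Let $\omega\subset\Omega$ be a nonempty open set, let $\overline B_{r_*}\subset\Omega\setminus\overline\omega$, and let $P=\pm\partial_t+A$. For all large $s$ there is a weight $\sigma(x,t)$, independent of $\e$, with $c\tau\le\sigma\le C\tau$ in $Q$ and $\sigma=\tau\beta$ for $|x|>r_*$, such that
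\begin{equation}\label{ca}
\iint_Qe^{-2\sigma}\big(\tau^2u^2+\tau|\nabla u|^21_{|x|>r_*}\big)\le C\iint_Qe^{-2\sigma}|Pu|^2+C\iint_{\omega^T}\tau^3e^{-2\sigma}u^2
\end{equation}
for every weak solution $u\in C([0,T];L^2(\Omega))$ with $Pu\in L^2(Q)$. The constants are independent of $s$ and $\e$.
\end{pro}

\begin{proof}
The weights vanish to infinite order at $t=0,T$. After a cut-off in time we may therefore assume that $u$ vanishes near these times.

\emph{Step 1. A conical weight.} Take $\Psi$ from Lemma \ref{FI}, so that $\nabla\Psi(0)\ne0$. We compose $\Psi$ with $2N$ diffeomorphisms, each equal to a rotation near $0$ and to the identity outside $B_{r_*}$. This gives functions $\Psi_j$ as in Lemma \ref{FI}, whose gradients at $0$ point in the $2N$ coordinate directions. Let $\beta_j$ be their weights, for a common $\lambda$, and put $\underline\beta=\min_j\beta_j$. Summing the $2N$ estimates shows that \eqref{fi} holds with $\underline\beta$ in place of $\beta$. We have $\underline\beta=\beta$ outside $B_{r_*}$ and, for some $a_1,a_2>0$,
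\[
\beta(0)-a_2|x|\le\underline\beta(x)\le\beta(0)-a_1|x|\qquad\text{near }0 .
\]
Fix $n\ge4$ with $a_1n\ge4a_2$, and put
\[
r(t)=\tau^{-2/3},\qquad W=e^{-\tau\underline\beta},\qquad W_0(t)=\exp\big(-\tau\beta(0)+3a_2\tau^{1/3}\big).
\]
For large $s$ the radius $r$ is uniformly small, and
\begin{equation}\label{cmp}
W\le e^{-a_2\tau^{1/3}}W_0\ \text{ if }|x|\le2r,\qquad W_0\le e^{-a_2\tau^{1/3}}W\ \text{ if }nr\le|x|\le2nr .
\end{equation}
Define $\sigma$ by $e^{-\sigma}=\max\{W,W_01_{|x|<2nr}\}$. Let $\chi\in C_c^\infty(B_2)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $B_1$. Note that $|\tau'|\le Cs^{-1/3}\tau^{4/3}$.

\emph{Step 2. The outer region.} Apply \eqref{fi}, with $\underline\beta$, to $(1-\chi(x/r))u$. On its support $V^2\le\mu^2\tau^{8/3}$, so the potential is absorbed for large $s$. We obtain
\begin{align*}
I_{\rm out}:={}&\iint_{|x|>2r}W^2(\tau^3u^2+\tau|\nabla u|^2)\\
\le{}& C\iint_QW^2|Pu|^2+C\iint_{\omega^T}\tau^3W^2u^2+C\iint_{r<|x|<2r}W^2\tau^{8/3}(u^2+|\nabla u|^2).
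\end{align*}

\emph{Step 3. The inner region.} Put $U=W_0\chi(x/(nr))u$. Since $A$ is self-adjoint, $\|PU\|_Q^2=\|U_t\|_Q^2+\|AU\|_Q^2$. At each time we use Lemma \ref{key}, and then \eqref{ims} with a cut-off supported in $r/2<|x|<3r$, where $V\le4\mu r^{-2}$. This gives
\[
\|\tau^{4/3}U\|_Q+\|\tau^{2/3}\nabla U\|_{\{r<|x|<2r\}}\le C\|AU\|_Q\le C\|PU\|_Q .
\]
On the other hand,
\[
|PU|\le W_0|Pu|1_{|x|<2nr}+Cs^{-1/3}\tau^{4/3}|U|+C\tau^{4/3}W_0(|u|+|\nabla u|)1_{nr<|x|<2nr}.
\]
The middle term is absorbed for large $s$. Therefore
\begin{align*}
I_{\rm in}:={}&\iint_{|x|<nr}W_0^2\tau^{8/3}u^2+\iint_{r<|x|<2r}W_0^2\tau^{4/3}|\nabla u|^2\\
\le{}&C\iint_Qe^{-2\sigma}|Pu|^2+C\iint_{nr<|x|<2nr}W_0^2\tau^{8/3}(u^2+|\nabla u|^2).
\end{align*}

By \eqref{cmp}, the last terms in Steps 2 and 3 are at most $o(1)I_{\rm in}$ and $o(1)I_{\rm out}$ respectively, as $s\to\infty$. We add the two estimates and absorb these terms. By \eqref{cmp} again, $I_{\rm in}+I_{\rm out}$ controls the left side of \eqref{ca}.
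\end{proof}

\subsection{The unstable modes}

Part (a) of the next lemma is an Agmon estimate \cite{Ag}, and part (b) is a converse with the same exponent. We state both for systems in order to handle clusters of eigenvalues.

\begin{lem}\label{vec}
Let $\nu>0$, and let $\M$ be a real $n\times n$ matrix with $\|\M-\nu^2I\|\le\nu$. Let $\u\in(H^2\cap H^1_0)^n$ solve $A\u+\M\u=0$. The following hold for large $\nu$, with thresholds and constants independent of $n$, $\M$ and $\e$.
\begin{enumerate}[\rm(a)]
\item For fixed $r>0$, $\|\u\|_{\{|x|>r\}}\le C\nu e^{-r\nu}\|\u\|$.
\item If $\omega\subset\Omega$ is open and $\dist(0,\omega)<d'<R$, then $\|\u\|\le e^{d'\nu}\|\u\|_\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\Phi(\varrho)=0$ for $\varrho\le\sqrt{2\mu}/\nu$, and $\Phi'(\varrho)=\nu-2-\mu/(\nu\varrho^2)$ for larger $\varrho$. There $0\le\Phi'\le\nu$ and $\Phi'^2\le\nu^2-2\nu-V$. We use \eqref{ims} with $F=e^{\Phi(|x|)}-1$, together with $\M\u\cdot\u\ge(\nu^2-\nu)|\u|^2$. This gives
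\[
\nu\|F\u\|^2\le\nu^2\int_\Omega(2F+1)|\u|^2,
\]
and hence $\|F\u\|\le C\nu\|\u\|$. Since $F\ge ce^{r\nu}$ for $|x|>r$, (a) follows.

(b) The set $\omega$ contains a sector $\{a<|x|<a',\ x/|x|\in S_0\}$, with $0<a<a'<d'$ and $S_0$ open in the sphere. In $B_R$ we split $\u=\u^-+\u^+$ into low and high harmonics. Both parts solve the system. Apply \eqref{ims} to $\u^+$ with a radial $F\in C_c^\infty(B_R)$ equal to $1$ on $B_{d'}$. Since $A\ge0$ on high harmonics, (a) gives
\[
\|\u^+\|_{B_{d'}}\le C\nu^{-1}\|\u\|_{\{|x|>d'\}}\le Ce^{-d'\nu}\|\u\| .
\]
On the low harmonics, the $L^2$ norms over $S_0$ and over the whole sphere are equivalent. Hence
\[
\|\u^-\|_{\{a<|x|<a'\}}\le C\delta,\qquad\delta:=\|\u\|_\omega+e^{-d'\nu}\|\u\| .
\]
Each angular coefficient $\w(\varrho)$ of $\varrho^{(N-1)/2}\u^-$ solves $\w''=(\M+q)\w$, with $q$ scalar and $|q|\le C\varrho^{-2}$. So $\mathcal E=\nu^2|\w|^2+|\w'|^2$ satisfies
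\[
|\mathcal E'|\le\big(2\nu+1+C\nu^{-1}\varrho^{-2}\big)\mathcal E .
\]
By interpolation between $\w$ and $\w''$, we have $\mathcal E\le C\nu^4\delta^2$ at some point of $(a,a')$. Let $r_0=\vartheta/\nu$, with $\vartheta\in(0,1)$ fixed below. Gronwall's lemma gives $|\w|\le C_\vartheta\nu e^{a'\nu}\delta$ on $[r_0,a']$. Using (a) for $|x|>a'$, and $a'<d'$, we get
\begin{equation}\label{outside}
\|\u\|_{\{|x|>r_0\}}\le C_\vartheta\nu e^{a'\nu}\|\u\|_\omega+o(1)\|\u\|\qquad(\nu\to\infty).
\end{equation}
Finally, cut $\u$ off between the radii $2r_0$ and $4r_0$ and apply Lemma \ref{key}. The gradient in the commutator is estimated by \eqref{ims} on $r_0<|x|<5r_0$. We find
\[
\|\u\|_{B_{2r_0}}\le C\vartheta^2\|\u\|+C\|\u\|_{\{|x|>r_0\}},
\]
with $C$ independent of $\vartheta$. For small $\vartheta$ this yields $\|\u\|\le C\|\u\|_{\{|x|>r_0\}}$. With \eqref{outside}, it proves (b).
\end{proof}

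Given $\Lambda_*\ge1$, let $m$ be the number of indices with $\Lambda_k>\Lambda_*$. Let $T/2\le t_0\le T$, and let $-\psi_t+A\psi=g$ on $(0,t_0)$. We put
\[
c_k=(\psi(0),\varphi_k),\qquad\psi^\sharp=\sum_{k\le m}c_ke_k,\qquad\psi^\flat=\psi-\psi^\sharp,\qquad D=\|\psi(t_0)\|+\|g\|_{\Omega^{t_0}} .
\]

\begin{lem}\label{split}
For every open $\omega\subset\Omega$,
\begin{gather}
\sup_{t\le t_0}\|\psi^\flat(t)\|+\|\psi^\flat_t\|_{\Omega^{T/4}}\le e^{C\Lambda_*}D,\label{flat}\\
\|\psi^\sharp\|_{\omega^\infty}\le\|\psi\|_{\omega^{t_0}}+e^{C\Lambda_*}D .\label{sharp}
\end{gather}
\begin{enumerate}[\rm(a)]
\item If $0\in\omega$ and $\Lambda_*$ is a large constant, then $\|u\|\le2\|u\|_\omega$ for all $u\in\operatorname{span}\{\varphi_k:k\le m\}$.
\item If $\dist(0,\omega)<d'<R$, $\Lambda_*=\ell^{5/2}$ and $\e$ is small, then
\[
|c_k|\le\Xi\,e^{d'\nu_k}\big(\|\psi\|_{\omega^{t_0}}+D\big),\qquad k\le m .
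\]
\end{enumerate}
\end{lem}

\begin{proof}
The components of $\psi^\flat$ with $k\le m$ vanish at $t=0$, and we integrate them forward. We integrate the others backward from $t_0$, using $A\ge-\Lambda_*$ on their span. Duhamel's formula and Young's inequality, applied to each component, give \eqref{flat}. Since $\|\psi^\sharp\|_{\Omega\times(t_0,\infty)}\le\|\psi^\sharp(t_0)\|$, \eqref{sharp} follows.

(a) Let $F$ be smooth, equal to $0$ near the origin and to $1$ outside $\omega$. For $\tilde u(t)=e^{tA}u$, identity \eqref{ims} gives $\frac{d}{dt}\|F\tilde u\|^2\ge-C\|\tilde u\|^2$. Integration over $(0,\infty)$ yields $\|Fu\|^2\le C\|u\|^2/\Lambda_*$.

(b) We use Laplace multipliers, as in the moment method \cite{FR}. For $\mathcal J\subset\{1,\dots,m\}$ put
\[
\pi_{\mathcal J}(\lambda)=(\lambda+\Lambda_1)^{-m-1}\prod_{j\in\mathcal J}(\lambda-\Lambda_j).
\]
On the imaginary axis $|\pi_{\mathcal J}|\le|\lambda+\Lambda_1|^{-1}$. So $\pi_{\mathcal J}$ is the Laplace transform of a function of norm at most $1$ in $L^2(0,\infty)$. Integrating $\psi^\sharp$ against this function, we get
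\begin{equation}\label{mult}
\|u_{\mathcal J}\|_\omega\le\|\psi^\sharp\|_{\omega^\infty},\qquad u_{\mathcal J}:=\sum_{j\le m}c_j\pi_{\mathcal J}(\Lambda_j)\varphi_j .
\end{equation}
Cut the list $\Lambda_1,\dots,\Lambda_m$ at every gap larger than $1$. Let $I=\{k_1,\dots,k_n\}$ be the block of indices containing $k$. Let $u_i=u_{\mathcal J}$ for $\mathcal J=I^c\cup\{k_1,\dots,k_{i-1}\}$. Then
\[
-Au_i=\Lambda_{k_i}u_i+u_{i+1},\qquad u_{n+1}=0 .
\]
Thus $\u=(u_1,\dots,u_n)$ solves $A\u+\M\u=0$ with $\|\M-\Lambda_kI\|\le m+1$. Since $m\le C\ell$, this is at most $\nu_k$ for small $\e$. Moreover $\|u_1\|\ge(2\Lambda_1)^{-m-1}|c_k|$, and $(2\Lambda_1)^{m+1}\le\Xi$. We conclude by Lemma \ref{vec}(b), \eqref{mult} and \eqref{sharp}.
\end{proof}

\section{The upper bounds}

\subsection{The Nash equilibrium and the optimality system}

Put $b=\alpha_1^{-1}1_{\O_1}+\alpha_2^{-1}1_{\O_2}$. It is known that a common observation region makes the game uniquely solvable for all weights \cite{Ra}. We include the short argument.

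\begin{pro}\label{nash}
Every leader has a unique Nash equilibrium. It is given by $\bar v^i=-\phi/\alpha_i$ on $\O_i^T$, where
\begin{equation}\label{opt}
\begin{cases}
z_t+Az=f1_\O-b\phi,&z(0)=z_0,\\
-\phi_t+A\phi=(z-z_d)1_{\O_d},&\phi(T)=0 .
\end{cases}
\end{equation}
In particular $\sum_i\alpha_i\|\bar v^i\|_{\O_i^T}^2=\|\sqrt b\,\phi\|_Q^2$.
\end{pro}

\begin{proof}
Each $J_i$ is convex in $v^i$. So the Nash conditions are equivalent to the first order conditions, which are \eqref{opt}. Let $S:L^2(Q)\to L^2(Q)$ be the solution operator of $\partial_t+A$ with zero initial datum. System \eqref{opt} is equivalent to an equation for $\sqrt b\,\phi$ with operator $I+\sqrt b\,S^*1_{\O_d}S\sqrt b\ge I$. It is therefore uniquely solvable.
\end{proof}

The same argument shows that, for $\psi^T\in L^2(\Omega)$ and $h\in L^2(Q)$, the adjoint system
\begin{equation}\label{adj}
\begin{cases}
-\psi_t+A\psi=\gamma1_{\O_d},&\psi(T)=\psi^T,\\
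\gamma_t+A\gamma=-b\psi+\sqrt b\,h,&\gamma(0)=0
\end{cases}
\end{equation}
has a unique solution. Differentiating $(z,\psi)$ and $(\phi,\gamma)$ in time, we find
\begin{equation}\label{dual}
(z(T),\psi^T)+\iint_Q\sqrt b\,\phi h=(z_0,\psi(0))+\iint_{\O^T}f\psi-\iint_{\O_d^T}z_d\gamma .
\end{equation}

\subsection{Null controllability}

\begin{pro}\label{obs}
There is a weight $\rho(t)=\exp(C_0(T-t)^{-3})$, independent of $\e$, with the following property. Let $(\psi,\gamma)$ solve \eqref{adj}, and put $\N=(\|\psi\|_{\O^T}^2+\|h\|_Q^2)^{1/2}$. Then $\|\rho^{-1}\gamma\|_{\O_d^T}\le C\N$, and:
\begin{enumerate}[\rm(1)]
\item if $0\in\G$ and $h=0$, then $\|\psi(0)\|\le C\N$;
\item if $0\in\O\cup\G$, then $\|\psi(0)\|\le C\N/\e$;
\item if $d<d'<R$ and $\e$ is small, then $\|\psi(0)\|\le\Xi\,e^{\kappa d'/\e}\N$.
\end{enumerate}
\end{pro}

\begin{proof}
\emph{Step 1. Intermediate times.} This step follows the scheme of \cite{AFS,LY}. Choose $\omega\subset\subset\omega'\subset\subset(\O\cap\O_d)\setminus\{0\}$, and $r_*$ with $\overline B_{r_*}\subset\Omega\setminus\overline{\omega'}$. Apply \eqref{ca} to $\psi$ and to $\gamma$, and fix $s$ so large that the coupling terms are absorbed. This gives
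\[
\mathcal I:=\iint_Qe^{-2\sigma}\big(\psi^2+\gamma^2+|\nabla\gamma|^21_{|x|>r_*}\big)\le C\N^2+C\iint_Q\zeta\gamma^2 .
\]
Here $\zeta=\zeta_0(x)\tau^3e^{-2\tau\beta}$, where $0\le\zeta_0\in C_c^\infty(\omega')$ equals $1$ on $\omega$. On $\omega'$ we have $\gamma=-\psi_t+A\psi$. Hence
\[
\iint_Q\zeta\gamma^2=\iint_Q\psi\,\big[\zeta(-b\psi+\sqrt b\,h)+(\zeta_t-\Delta\zeta)\gamma-2\nabla\zeta\cdot\nabla\gamma\big]\le C\N(\N+\mathcal I^{1/2}),
\]
because $\zeta$ and its derivatives are $O(e^{-\sigma})$. Thus $\mathcal I\le C\N^2$. In particular there are $t_0\in(T/2,3T/4)$ and $t_1\in(T/8,T/4)$ with
\begin{equation}\label{times}
\|\psi(t_j)\|+\|\gamma(t_j)\|\le C\N,\qquad j=0,1 .
\end{equation}

\emph{Step 2. The initial interval.} Integrating $\frac d{dt}(\psi,\gamma)$ over $(0,t_0)$ gives
\[
\|\gamma\|_{\O_d^{t_0}}^2+\|\sqrt b\,\psi\|_{\Omega^{t_0}}^2=-(\psi(t_0),\gamma(t_0))+\iint_{\Omega^{t_0}}\sqrt b\,\psi h .
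\]
Therefore
\begin{equation}\label{three}
\|\gamma\|_{\O_d^{t_0}}+\|\psi\|_{(\O\cup\G)^{t_0}}\le C\N .
\end{equation}
So the observation on $\O$ also controls $\psi$ on the regions of the followers. The bound for $\rho^{-1}\gamma$ follows from \eqref{three} and Step 1. We now use Lemma \ref{split} with $g=\gamma1_{\O_d}$, for which $D\le C\N$. By \eqref{flat}, it only remains to estimate $\mathbf c:=\|\psi^\sharp(0)\|$.

\emph{Step 3. Proof of} (2) \emph{and} (3). In case (2), Lemma \ref{split}(a) with $\omega=\O\cup\G$, \eqref{sharp} and \eqref{three} give
\[
\frac{\mathbf c^2}{2\Lambda_1}\le\|\psi^\sharp\|_{\Omega^\infty}^2\le C\N^2 .
\]
Case (3) follows from Lemma \ref{split}(b) and \eqref{three}. In both cases we use $\nu_k\le\kappa/\e$.

\emph{Step 4. Proof of} (1). Fix $\Lambda_*$ as in Lemma \ref{split}(a) with $\omega=\G$. The function $\psi^\sharp_t$ solves the homogeneous backward equation. Testing the equation of $\gamma$ with it on $(0,t_1)$, we get
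\[
\tfrac12\|\sqrt b\,\psi^\sharp(0)\|^2=\tfrac12\|\sqrt b\,\psi^\sharp(t_1)\|^2+(\gamma(t_1),\psi^\sharp_t(t_1))+\int_0^{t_1}(b\psi^\flat,\psi^\sharp_t)\,dt .
\]
We have $\sup_t\|\psi^\sharp(t)\|\le\mathbf c$ and $\|\psi^\sharp_t(t_1)\|\le C\mathbf c$. Also $\|\psi^\sharp(t_1)\|\le C\N$, by \eqref{times} and \eqref{flat}. In the last term we integrate by parts in time and use \eqref{flat}. The right side is then at most $C\N\mathbf c$. By Lemma \ref{split}(a), the left side is at least $c\,\mathbf c^2$. Hence $\mathbf c\le C\N$.
\end{proof}

\begin{thm}\label{upper}
Let $\mu>\mu^*(N)$, $\alpha_1,\alpha_2>0$ and $\O\cap\O_d\ne\emptyset$.
\begin{enumerate}[\rm(1)]
\item Suppose that $0\in\O_1\cup\O_2$. For every $\e\in(0,1]$, every $y_0\in L^2(\Omega)$ and every trajectory $\bar y$ with $\rho(y_d-\bar y)\in L^2(\O_d^T)$, there is an admissible leader with
\[
\|f\|_{\O^T}\le C\big(\|y_0-\bar y(0)\|+\|\rho(y_d-\bar y)\|_{\O_d^T}\big),
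\]
where $C$ is independent of $\e$.
\item If $0\in\O\cup\G$, then $K_\e\le E_\e\le C/\e$.
\item If $d<R$, then $\limsup_{\e\to0}\e\log E_\e\le\kappa d$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $\|\psi(0)\|+\|\rho^{-1}\gamma\|_{\O_d^T}\le K\N$ for all solutions of \eqref{adj}. By the Hahn--Banach theorem there is $(f,g)\in L^2(\O^T)\times L^2(Q)$, of norm at most $K(\|z_0\|+\|\rho z_d\|_{\O_d^T})$, such that
\[
\iint_{\O^T}f\psi-\iint_Qgh=-(z_0,\psi(0))+\iint_{\O_d^T}z_d\gamma\qquad\text{for all }\psi^T,\ h .
\]
By \eqref{dual}, this leader gives $z(T)=0$ and $\sqrt b\,\phi=g$. Thus (2) and (3) follow from Proposition \ref{obs}, letting $d'\downarrow d$ in (3). For (1) we use the same argument with $h=0$.
\end{proof}

\section{The lower bounds}

In this section $z_0=\varphi_1$, $z_d=0$, $f$ is an admissible leader and $(z,\phi)$ solves \eqref{opt}. As in \cite{Er}, we test the equation with the ground state. Since $z(T)=0$, this gives
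\begin{equation}\label{ground}
1+\iint_{\O^T}fe_1=\iint_Qb\phi e_1 .
\end{equation}
By Lemmas \ref{spec} and \ref{vec}(a), for every open $\omega\subset\Omega$ and small $\e$,
\begin{equation}\label{e1}
\|e_1\|_{\omega^T}\le C\min\big\{\e,\ e^{-\nu_1\dist(0,\omega)}\big\}.
\end{equation}

\subsection{The total cost}

\begin{thm}\label{total}
Under the assumptions of Theorem \ref{upper}, $E_\e\ge c/\e$ for small $\e$, and $\liminf_{\e\to0}\e\log E_\e\ge\kappa d$. Consequently $\e\log E_\e\to\kappa d$ if $d<R$, and $c/\e\le E_\e\le C/\e$ for small $\e$ if $0\in\O\cup\G$.
\end{thm}

\begin{proof}
By \eqref{ground}, $1\le C(\|f\|_{\O^T}+\|\sqrt b\,\phi\|_Q)\|e_1\|_{(\O\cup\G)^T}$. We conclude by \eqref{e1}, $\e\nu_1\to\kappa$ and Theorem \ref{upper}.
\end{proof}

\begin{remark}
The sets $\O_1,\O_2$ may be empty in Theorem \ref{total}. So, for $\dist(0,\O)<R$, the cost of null control from a single region $\O$ is $\exp((\kappa\dist(0,\O)+o(1))/\e)$, for every fixed $T>0$.
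\end{remark}

\subsection{The cost of the leader}

Identity \eqref{ground} leaves open the possibility that the followers pay the whole price. By Theorem \ref{upper}(1), this does happen when $0\in\G$. The next proposition excludes it under (H).

\begin{pro}\label{main}
Assume {\rm(H)}, and let $0<\delta<\kappa d_\G$. For small $\e$, every admissible leader for $z_0=\varphi_1$, $z_d=0$ satisfies
\[
\|f\|_{\O^T}\ge\min\Big\{\frac1{2\|e_1\|_{\O^T}},\ e^{(\kappa d_\G-\delta)/\e}\Big\}.
\]
\end{pro}

\begin{proof}
Suppose that the inequality fails along a sequence $\e\to0$. Put $X=\|\sqrt b\,\phi\|_Q$. By \eqref{ground} and \eqref{e1},
\begin{equation}\label{X}
X\ge ce^{\nu_1d_\G},\qquad 1+\|f\|_{\O^T}\le e^{-\delta/(2\e)}X .
\end{equation}
By \eqref{dich}, $\sup_t\|z(t)\|\le CX$. We apply Lemma \ref{split} to $\phi$, with $t_0=T$, $\omega=\G$ and $\Lambda_*=\ell^{5/2}$. For any fixed $d'\in(d_\G,R)$ it gives
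\begin{equation}\label{phi}
\phi=\sum_{k\le m}c_ke_k+\phi^\flat,\qquad|c_k|\le\Xi e^{d'\nu_k}X,\qquad\sup_t\|\phi^\flat(t)\|\le\Xi\|z\|_{\O_d^T},
\end{equation}
where $1\le m\le C\ell$. We shall prove first that $|c_1|\ge X^2/2$, and then that $|c_1|=o(X^2)$.

\emph{Step 1. The coefficient $c_1$ is large.} Integrating $\frac d{dt}(z,\phi)$ over $(0,T)$, we get
\[
X^2+\|z\|_{\O_d^T}^2=c_1+\iint_{\O^T}f\phi .
\]
We insert \eqref{phi} in the last integral. The term $c_1e_1$ contributes at most $|c_1|/2$. By \eqref{X}, the term $\phi^\flat$ contributes $o(X^2)$. By Lemma \ref{vec}(a), the remaining terms contribute at most
\begin{equation}\label{rest}
\Xi X\|f\|_{\O^T}\max_{2\le k\le m}e^{(d'-d_\O)\nu_k}.
\end{equation}
If $d_\O\ge d_\G$, this is $o(X^2)$ by \eqref{X}, provided that $\kappa(d'-d_\G)<\delta/2$. If $d_\O<d_\G$, Lemma \ref{vec}(b) gives
\[
\|f\|_{\O^T}\le\|e_1\|_{\O^T}^{-1}\le e^{(\kappa d_\O+o(1))/\e}.
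\]
Here $\nu_k\le\kappa_2/\e$ for $k\ge2$, and $\kappa d_\O+\kappa_2(d'-d_\O)<\kappa d_\G$ when $d'$ is close to $d_\G$. So \eqref{rest} is again $o(X^2)$. In both cases
\begin{equation}\label{large}
X^2\le2|c_1| .
\end{equation}

\emph{Step 2. The solution is negligible after the time $t_1:=\e^{1/4}$.} We use the backward uniqueness method of Agmon and Nirenberg \cite{AN}. The pair $U=(z,\phi)$ satisfies
\[
U(T)=0,\qquad\|U_t-\mathcal SU\|\le C\|U\|+\|f\|_\O,
\]
where $\mathcal S=\operatorname{diag}(-A,A)$ is self-adjoint. Since $d'\nu-\nu^2t\le d'^2/(4t)$, \eqref{phi} gives
\[
\|U(t)\|\le\Xi e^{C/t_1}X\qquad\text{for }t\ge t_1/4 .
\]
Let $\zeta(t)$ vanish for $t\le t_1/4$ and equal $1$ for $t\ge t_1/2$, with $|\zeta'|\le C/t_1$. Put $\theta(t)=\e^{-3/4}t+Lt^2$ and $Z=e^\theta\zeta U$. Then $Z$ vanishes at $t=0$ and $t=T$. Expanding the square and integrating the cross term by parts,
\[
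\|Z_t\|_Q^2+2L\|Z\|_Q^2\le\|Z_t-(\mathcal S+\theta')Z\|_Q^2\le C\big(\|Z\|_Q^2+\|e^\theta f\|_{\O^T}^2+\|e^\theta\zeta'U\|_Q^2\big),
\]
with $C$ independent of $L$. We fix $L\ge C$ and obtain a bound for $\sup_t\|Z(t)\|$. With \eqref{X}, it shows that for $t\ge t_1$
\begin{equation}\label{late}
\|U(t)\|\le Ce^{T\e^{-3/4}}\|f\|_{\O^T}+\Xi\exp\big(C\e^{-1/4}-\tfrac12\e^{-1/2}\big)X\le e^{-\e^{-1/4}}X .
\end{equation}

\emph{Step 3. The state is negligible away from the followers.} By (H) there is a function $\chi\in C_c^\infty(\Omega\setminus(\{0\}\cup\overline\O_d))$ with $0\le\chi\le1$ and $\chi=1$ near $\overline\G$. Choose a smooth $\xi$ with values in $[0,1]$, such that $\xi=0$ on $\G$ and $1-\xi$ has compact support in the interior of $\{\chi=1\}$. The set $\Omega_0=\{\xi=1\}$ contains $\O_d$ and $\supp\nabla\chi$.

Put $a=\e^{-1/10}$ and, in this step, $Z=e^{a\xi}z$. Then
\[
g:=Z_t+AZ=e^{a\xi}f1_\O-b\phi-2a\nabla\xi\cdot\nabla Z+(a^2|\nabla\xi|^2-a\Delta\xi)Z .
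\]
By \eqref{X} and \eqref{late}, the norms of $Z(0)$, $Z(t_1)$ and $e^{a\xi}f$ are at most $X$. The function $\chi$ vanishes near the pole. So multiplying by $\chi^2Z$ and using \eqref{ims} gives
\[
\|\nabla(\chi Z)\|_{\Omega^{t_1}}^2\le C\big(X^2+\|Z\|_{\Omega^{t_1}}^2+\|Z\|_{\Omega^{t_1}}\|g\|_{\Omega^{t_1}}\big).
\]
Since $\chi=1$ near $\supp\nabla\xi$, Young's inequality yields $\|g\|_{\Omega^{t_1}}\le CaX+Ca^2\|Z\|_{\Omega^{t_1}}$. On the other hand, \eqref{dich} gives $\|Z\|_{\Omega^{t_1}}\le CX+2t_1\|g\|_{\Omega^{t_1}}$. As $a^2t_1\to0$, we conclude that $\|Z\|_{\Omega^{t_1}}\le CX$. Together with \eqref{late} and \eqref{phi}, this gives
\begin{equation}\label{small}
\|z\|_{\Omega_0^T}+\sup_t\|\phi^\flat(t)\|+\max_{k\le m}|c_k|e^{-\Lambda_kT}\le\Xi e^{-a}X .
\end{equation}
For the last term we used $\sum_{k\le m}c_ke_k(T)=-\phi^\flat(T)$.

\emph{Step 4. A test function that isolates the ground state.} Let $p$ be the polynomial in (H), and let $n=\lceil\ell^2\rceil$. Define
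\[
q(\lambda)=(\Lambda_1-\lambda)\prod_{k=2}^m(\Lambda_k^2-\lambda^2),\qquad H_0=\sum_{j=0}^n\frac{t^j}{j!}A^j(p^{4m}),\qquad H=q(\partial_t)H_0 .
\]
Here $A$ acts as a differential expression. Then
\[
(-\partial_t+A)H=q(\partial_t)\frac{t^n}{n!}A^{n+1}(p^{4m}).
\]
The potential $V$ is holomorphic and bounded, uniformly in $\e$, in a fixed complex neighborhood of $\supp\chi$. Cauchy's estimates on $n+2$ nested neighborhoods bound $A^j(p^{4m})$ and its gradient on $\supp\chi$ by $C^m(Cn)^{2n+3}\le\Xi$, for all $j\le n+1$. The coefficients of $q$ are also bounded by $\Xi$, and $\deg q<2m$. Hence, on $\supp\chi$,
\begin{gather*}
|H|+|\nabla H|+|(-\partial_t+A)H|\le\Xi e^t\qquad(t\ge0),\\
|(-\partial_t+A)H|\le\Xi\,t_1^{\,n-2m}\le\Xi e^{-\ell^3/5}\qquad(0\le t\le t_1).
\end{gather*}
We test the equation of $z$ with $\chi H$. Since $z(T)=0$ and $\chi=1$ on $\G$,
\[
\iint_Qb\phi H=(z_0,\chi H(0))+\iint_{\O^T}f\chi H-\iint_Qz\,(-\partial_t+A)(\chi H).
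\]
The first two terms on the right are estimated by \eqref{X}. In the last term, we use \eqref{small} where derivatives fall on $\chi$. For the rest of that term we use \eqref{late} when $t\ge t_1$, and the second bound above when $t\le t_1$. Altogether the right side is at most $\Xi e^{-\ell^3/5}X$ in absolute value. By \eqref{small} we may also discard $\phi^\flat$ and extend the time integral to $(0,\infty)$. Thus
\begin{equation}\label{sum}
\Big|\sum_{k\le m}c_k\iint_{\Omega^\infty}b\,e_kH\Big|\le\Xi e^{-\ell^3/5}X .
\end{equation}

These integrals can be computed exactly. Write $q(\lambda)=(\Lambda_k-\lambda)q_k(\lambda)$. Since $\deg q_k=2m-2\le n$,
\[
\int_0^\infty e^{-\Lambda_kt}H\,dt=q_k(\partial_t)H_0\big|_{t=0}=q_k(A)(p^{4m}).
\]
The function $b$ is locally constant off the zero set of $p$. Hence $bp^{4m}\in C_c^{4m-1}(\Omega)$, and $b\,q_k(A)(p^{4m})=q_k(A)(bp^{4m})$. By self-adjointness,
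\[
\iint_{\Omega^\infty}b\,e_kH=q_k(-\Lambda_k)\int_\Omega b\,p^{4m}\varphi_k\,dx .
\]
For $k\ge2$ the polynomial $q_k$ has the factor $\Lambda_k+\lambda$, so this vanishes. For $k=1$, Lemma \ref{spec} gives $|q_1(-\Lambda_1)|=\prod_{k=2}^m(\Lambda_1^2-\Lambda_k^2)\ge1$. Therefore \eqref{sum} implies
\begin{equation}\label{c1}
|c_1|\int_\Omega b\,p^{4m}\varphi_1\,dx\le\Xi e^{-\ell^3/5}X .
\end{equation}

\emph{Step 5. Conclusion.} The integrand in \eqref{c1} is nonnegative. Let $x_0\in\overline\O_i$ satisfy $|x_0|=d_\G$. Since $\O_i$ is Lipschitz, $\O_i\cap B(x_0,\e)$ contains a ball $B'$ of radius $c\e$. By \eqref{point}, $\varphi_1\ge c\e^{N-1}e^{-\nu_1d_\G}$ on $B'$. The leading coefficients of $p$ are invariant under translations. So, by scaling and the equivalence of norms on polynomials of a given degree, the mean of $p^2$ over $B'$ is at least $c\e^{2\deg p}$. By Jensen's inequality, the mean of $p^{4m}$ over $B'$ is at least $(c\e^{2\deg p})^{2m}\ge1/\Xi$.

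The integral in \eqref{c1} is therefore at least $e^{-\nu_1d_\G}/\Xi$. With \eqref{X} we obtain
\[
|c_1|\le\Xi e^{-\ell^3/5}e^{\nu_1d_\G}X\le\Xi e^{-\ell^3/5}X^2=o(X^2).
\]
This contradicts \eqref{large}.
\end{proof}

\begin{thm}\label{leader}
Let $\mu>\mu^*(N)$, $\alpha_1,\alpha_2>0$ and $\O\cap\O_d\ne\emptyset$, and assume {\rm(H)}. Then $K_\e\ge c/\e$ for small $\e$, and
\[
\lim_{\e\to0}\e\log K_\e=\kappa\,\dist(0,\O\cup\O_1\cup\O_2).
\]
If moreover $0\in\O$, then $c/\e\le K_\e\le C/\e$ for small $\e$.
\end{thm}

\begin{proof}
Proposition \ref{main} and \eqref{e1} give $K_\e\ge c/\e$. They also give
\[
\liminf_{\e\to0}\e\log K_\e\ge\min\{\kappa d_\O,\ \kappa d_\G-\delta\}
\]
for every small $\delta>0$. Since $d\le d_\G<R$, the upper bounds follow from Theorem \ref{upper}.
\end{proof}

\begin{remark}
Hypothesis (H) is used only in the lower bound for the leader's own cost. We have not proved that bound for followers with general open regions, or with regions that touch $\O_d$. The matching upper bound is proved only for $d<R$, which is automatic when $\Omega$ is a ball centered at the pole. Distinct observation regions and semilinear terms, which \cite{LY} treats for $\mu\le\mu^*(N)$, are not considered here.
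\end{remark}

\begin{thebibliography}{99}
\bibitem{Ag} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
\bibitem{AN} S. Agmon, L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl. Math.} 20 (1967), 207--229.
\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero, M. C. Santos, New results on the Stackelberg--Nash exact control of linear parabolic equations, \emph{Systems Control Lett.} 104 (2017), 78--85.
\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara, M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.
\bibitem{BG} P. Baras, J. A. Goldstein, The heat equation with a singular potential, \emph{Trans. Amer. Math. Soc.} 284 (1984), 121--139.
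\bibitem{DL} J. I. D\'iaz, J. L. Lions, On the approximate controllability of Stackelberg--Nash strategies, in \emph{Ocean Circulation and Pollution Control}, Springer, 2004, 17--27.
\bibitem{Er} S. Ervedoza, Control and stabilization properties for a singular heat equation with an inverse-square potential, \emph{Comm. Partial Differential Equations} 33 (2008), 1996--2019.
\bibitem{FR} H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.
\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, \emph{Adv. Differential Equations} 5 (2000), 465--514.
\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{IPY} O. Yu. Imanuvilov, J.-P. Puel, M. Yamamoto, Carleman estimates for parabolic equations with nonhomogeneous boundary conditions, \emph{Chin. Ann. Math. Ser. B} 30 (2009), 333--378.
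\bibitem{LY} H. Lin, B. You, Hierarchical exact controllability for a parabolic equation with Hardy potential, arXiv:2509.08471.
\bibitem{Li} J. L. Lions, Hierarchic control, \emph{Proc. Indian Acad. Sci. Math. Sci.} 104 (1994), 295--304.
\bibitem{LWZ} L. Lu, K. Wu, C. Zhang, Time optimal control for the heat equation with inverse-square potentials, arXiv:2609.29059.
\bibitem{Na} J. Nash, Non-cooperative games, \emph{Ann. of Math.} 54 (1951), 286--295.
\bibitem{Ra} A. M. Ramos, Nash equilibria strategies and equivalent single-objective optimization problems. The case of linear partial differential equations, arXiv:1908.11858.
\bibitem{RS} M. Reed, B. Simon, \emph{Methods of Modern Mathematical Physics IV}, Academic Press, 1978.
\bibitem{St} H. von Stackelberg, \emph{Marktform und Gleichgewicht}, Springer, 1934.
\bibitem{VZ} J. Vancostenoble, E. Zuazua, Null controllability for the heat equation with singular inverse-square potentials, \emph{J. Funct. Anal.} 254 (2008), 1864--1902.
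\bibitem{VaZ} J. L. V\'azquez, E. Zuazua, The Hardy inequality and the asymptotic behaviour of the heat equation with an inverse-square potential, \emph{J. Funct. Anal.} 173 (2000), 103--153.
\end{thebibliography}
\end{document}
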